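\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal relative accuracy for spectral estimation of HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster, Rodu and Ungar proposed estimating the probability of a sequence under a Hidden Markov Model (HMM) to small \emph{relative} error, using triples of observations and a known low dimensional projection. We determine the sample complexity of this problem up to a universal constant. For length $t$, error $\epsilon$ and confidence $1-\delta$, it is
\[
\frac{t^2\log(1/\delta)}{\epsilon^2\gamma^4\beta^6}.
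\]
Here $\gamma$ limits how much less probable a sequence is than the product of its parts, and $\beta$ measures how well one observation reveals the hidden state. The parameter $\beta$ is at least the singular value used in earlier work, and does not involve the transition matrix, which may be singular. A thresholded spectral method attains the rate, with no further factor for the number of states, the vocabulary size or the word frequencies. The original theorem has no parameter like $\gamma$, and we show that it is false as stated. We prove a stronger form of its L1 corollary with no assumption on $\gamma$, give conditions that can be checked from data, and find the rate, up to a logarithm, when the projection is unknown.
\end{abstract}

\section{Introduction}

A language model assigns a tiny probability to nearly every sentence. To rank sentences, or to condition on one, we need these probabilities to within a factor close to one. A bound on total absolute error cannot supply this for a given sentence, since it allows any rare sentence to be estimated arbitrarily badly.

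Hsu, Kakade and Zhang \cite{hsu} showed that a spectral method learns an HMM in L1 distance from triples of observations. Foster, Rodu and Ungar \cite{fru} projected all three observations to the dimension of the hidden state. Assuming that the projection is known, they stated a relative error bound whose sample size does not involve the vocabulary. This is an attractive goal, as it covers even words that never occur in the sample. In this paper we find how many triples it takes to reach that goal.

\subsection{HMM set-up and notation}

There are $m$ hidden states and $v$ words. The transition matrix is $T_{ij}=\Pr(h_{s+1}=i\mid h_s=j)$, the emission matrix is $O_{xj}=\Pr(X_s=x\mid h_s=j)$, and $\pi$ is the law of $h_1$. We assume that $O$ has rank $m$ and that $\pi>0$. We assume neither stationarity nor any rank condition on $T$. With $\Pi=\diag(\pi)$ and $D_x=\diag(O_{x1},\ldots,O_{xm})$, the probability that the HMM begins with $x_{1:t}$ is \cite{jaeger}
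\begin{equation}\label{eq:hmm}
P(x_{1:t})=\one^\top D_{x_t}TD_{x_{t-1}}\cdots TD_{x_1}\Pi\one .
\end{equation}
Words with $P(x)=0$ never occur, and we delete them. The data are $N$ independent copies of $(X_1,X_2,X_3)$. We write $\sigma_m$ for the $m$th singular value of the bigram matrix $P_{21}=OT\Pi O^\top$. Unmarked norms are Euclidean or operator norms, and substrings are always contiguous and nonempty.

As in \cite{fru}, we are given a matrix $U$ with $\range(O)\subset\range(U)$. Let $d$ be its rank. The setting of \cite{fru} is $d=m$. The choice $U=I$ represents having no such knowledge.

\subsection{The thresholded reduced dimension model}

We first change basis. By a theorem of Lewis \cite{lewis}, any $d$ dimensional subspace of $\mathbb R^v$, and so $\range(U)$, has a $v\times d$ basis matrix $\Psi$ whose nonzero rows $\psi_x^\top$ satisfy
\begin{equation}\label{eq:lewis}
\sum_x \frac{\psi_x\psi_x^\top}{\|\psi_x\|}=I .
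\end{equation}
It can be computed from $U$ alone by a geometrically convergent reweighting \cite{cp}. No row is zero here, because every word has positive probability. Let $\phi_x=\psi_x/\|\psi_x\|$, and let $\Phi$ have rows $\phi_x^\top$. Then $\Phi^\top\Psi=I$, so $\Psi\Phi^\top O=O$.

The reduced observations are the unit vectors $y_s=\phi_{X_s}$, with moments
\[
\mu=E(y_1),\qquad \Sigma=E(y_2y_1^\top),\qquad K(a)=E\big(y_3y_1^\top\,(y_2^\top a)\big).
\]
Hats denote sample averages. Given a threshold $\tau>0$, set to zero the singular values of $\widehat\Sigma$ that are below $\tau$, and let $W$ be the pseudoinverse of the result. Our estimate is $\widehat P(x)=\psi_x^\top\widehat\mu$ for one word, and for $t\ge2$ it is
\begin{equation}\label{eq:est}
\widehat P(x_{1:t})=(\psi_{x_t}^\top\widehat\Sigma)\;W\;\widehat K(\psi_{x_{t-1}})\;W\cdots W\;\widehat K(\psi_{x_2})\;W\;(\widehat\Sigma\psi_{x_1}).
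\end{equation}
There is one factor for each word and one $W$ in each of the $t-1$ gaps. When $d=m$, only $O(m^3)$ numbers are estimated.

The reason that thresholding is safe is that, at the true moments, every $W$ has a copy of $\Sigma$ on both sides. To see this, put $Q=\Phi^\top O$, which has rank $m$ since $\Psi Q=O$. Put $R=Q\Pi$ and $G=R(R^\top R)^{-1}$.

\begin{lemma}\label{lem:rep}
We have $\Sigma G=QT$ and $\Pi G^\top\Sigma G=T$. For every word $x$,
\[
\Sigma\psi_x=\Sigma\,(GD_x\Pi\one),\qquad
K(\psi_x)=\Sigma\,(GD_x\Pi G^\top)\,\Sigma,\qquad
\psi_x^\top\Sigma=(\one^\top D_x\Pi G^\top)\,\Sigma .
\]
\end{lemma}

\begin{proof}
Conditioning on the hidden states gives $\Sigma=QT\Pi Q^\top$ and $K(a)=QT\diag(Q^\top a)T\Pi Q^\top$. From $\Psi Q=O$ we get $Q^\top\psi_x=D_x\one$. From $R^\top G=I$ we get $Q^\top G=G^\top Q=\Pi^{-1}$. Hence $\Sigma G=QT$ and $\Pi G^\top\Sigma=T\Pi Q^\top$, and each identity follows by substitution.
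\end{proof}

\subsection{Comparison to Foster et al.}

In \cite{fru} the reduced observations are the rows of $U$, and $\Lambda$ is the smallest absolute entry of the resulting $\mu$, $\Sigma^{-1}$ and $K$. For an orthonormal basis $U$ of $\range(O)$, the smallest singular value of their $\Sigma$ is our $\sigma_m$. Their Theorem~1 asserts relative error $\epsilon$ with probability $1-\delta$ once
\begin{equation}\label{eq:fru}
N\ge\frac{128m^2\log(2m/\delta)}{(\sqrt[2t+3]{1+\epsilon}-1)^2\Lambda^2\sigma_m^4}\asymp\frac{m^2t^2\log(2m/\delta)}{\epsilon^2\Lambda^2\sigma_m^4}.
\end{equation}
The proof writes the estimate as a sum of products and bounds the relative error of each product. The products can have either sign, so this does not bound the relative error of their sum. No change of estimator closes the gap.

\begin{proposition}\label{prop:false}
Let $m=v=t=2$ and $\epsilon=\delta=1/4$. For no $N$ is there an estimator which, given $U$, has relative error at most $\epsilon$ with probability $1-\delta$ on every HMM with $\Lambda\ge0.04$ and $\sigma_m\ge0.4$.
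\end{proposition}

\begin{proof}
Let $O=I$ and $\pi=(1/2,1/2)$, and let the chain keep its state with probability $s$. Let $U$ have rows $(3,-4)/5$ and $(4,3)/5$. At $s=0$ the moments of \cite{fru} are
\[
\mu=\frac1{10}\begin{pmatrix}7\\-1\end{pmatrix},\qquad
\Sigma=\frac1{50}\begin{pmatrix}24&-7\\-7&-24\end{pmatrix},\qquad \Sigma^{-1}=4\Sigma,
\]
and the entries of $250K$ lie in $\{\pm12,-37,\pm84,91\}$. Thus $\Lambda=0.048$ and $\sigma_m=1/2$, and the stated bounds hold for all small $s$. Now $P(1,1)=s/2$, so an accurate estimate distinguishes $s$ from $2s$ with both error probabilities at most $1/4$. But for fixed $N$, the total variation distance between the two sample laws tends to zero with $s$.
\end{proof}

We replace (\ref{eq:fru}) by a correct bound, and go beyond it in four ways.
\begin{enumerate}
\item Our bound has neither $\Lambda$ nor a factor of $m$. It matches a lower bound in all of its parameters at once (Theorems~\ref{thm:main} and~\ref{thm:lower}).
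\item It replaces $\sigma_m$ by a quantity $\beta\ge\sigma_m$ that stays fixed as $T$ becomes singular.
\item The L1 guarantee of \cite{fru} holds, under their hypotheses, with a sample smaller than (\ref{eq:fru}) by a factor of order at least $m/\Lambda^2$ (Corollary~\ref{cor:l1}). For orthonormal $U$ this factor is at least $m^4$, since $m^3\Lambda^2\le\|K\|_F^2\le1$.
\item We also treat unknown $U$, with a nearly matching lower bound (Theorems~\ref{thm:noU} and~\ref{thm:lower}).
\end{enumerate}

\section{Theorems}

Throughout, $\epsilon,\delta,\gamma\in(0,1]$.

\begin{definition}
Let
\[
\beta=\min_{\|z\|_\infty=1}\big\|E(z_{h_1}y_1)\big\|=\min_{\|z\|_\infty=1}\|Rz\|,
\qquad
\theta=\min_x\frac{P(x)}{\|\psi_x\|}=\min_x\phi_x^\top\mu .
\]
\end{definition}

\begin{definition}
A sequence is \emph{$\gamma$-regular} if $P(uw)\ge\gamma P(u)P(w)$ whenever the concatenation $uw$ is one of its substrings.
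\end{definition}

Every sequence of positive probability is $\gamma$-regular for some $\gamma>0$, so $1/\gamma$ acts as a condition number for the sequence. If $T_{ij}\ge\gamma\pi_i$ for all $i,j$, then by (\ref{eq:hmm}) every sequence is $\gamma$-regular, however rare its words are.

Both $\beta$ and $\theta$ lie in $(0,1]$, and neither depends on $T$. The next lemma, proved in the appendix, relates them to familiar quantities. Let $\alpha=\min_{\|z\|_1=1}\|Oz\|_1$ be the ``value of observation'' used in \cite{hsu}.

\begin{lemma}\label{lem:par}
The largest norm of a column of $G$ is $1/\beta$, and $\beta\ge\max\{\sigma_m,\ \alpha\pi_{\min}/\sqrt d\}$. If $d=m$, then $\theta\ge\beta\ge\sigma_{\min}(\Sigma)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\range(O)\subset\range(U)$, and use the estimate (\ref{eq:est}) with $\tau=\epsilon\gamma\beta^2/(16t)$. If
\begin{equation}\label{eq:N}
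N\ge\frac{10^4\,t^2}{\epsilon^2\gamma^4\theta^2\beta^4}\log\frac6\delta,
\end{equation}
then with probability at least $1-\delta$,
\[
1-\epsilon\le\frac{\widehat P(u)}{P(u)}\le1+\epsilon
\]
holds simultaneously for all $\gamma$-regular sequences $u$ of length at most $t$. In particular, when $d=m$ it suffices that
\[
N\ge\frac{10^4\,t^2}{\epsilon^2\gamma^4\beta^6}\log\frac6\delta .
\]
\end{theorem}

In all our upper bounds, $\beta$ may be replaced throughout by any positive lower bound for it, such as a nonzero $\sigma_m$. Corollary~\ref{cor:check} will remove the need to know $\beta$ or $\gamma$.

We first give two consequences that parallel Corollaries 1 and 2 of \cite{fru}. The first needs no regularity. It comes from the same estimates as the theorem, and is proved with it.

\begin{corollary}\label{cor:l1}
Let $\tau=\epsilon\beta^2/(16t)$ and $N\ge4\cdot10^4\,d\,t^2\log(6/\delta)/(\epsilon^2\beta^4)$. With probability at least $1-\delta$,
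\[
\sum_{x_{1:t}}|\widehat P(x_{1:t})-P(x_{1:t})|\le\epsilon .
\]
\end{corollary}

The second bounds the log ratio of conditional probabilities after every history, with a sample size that does not grow with the history.

\begin{corollary}\label{cor:pred}
Suppose $\gamma\pi_i\le T_{ij}\le\Gamma\pi_i$ for all $i,j$, and $\epsilon\le1/4$. Put $\ell=1+\lceil(\Gamma/\gamma)\log(\Gamma/(\gamma\epsilon))\rceil$, and suppose the conclusion of Theorem~\ref{thm:main} holds for $t=\ell+1$. For a nonempty history $u$ of any length, let $u'$ be its last $\min(\ell,|u|)$ words. Then for every word $x$,
\[
\left|\log\frac{\widehat P(u'x)/\widehat P(u')}{P(ux)/P(u)}\right|\le4\epsilon .
\]
\end{corollary}

\begin{proof}
We use the standard forgetting argument \cite{cmr}. Suppose $|u|>\ell$. The ratios $P(ux)/P(u)$ and $P(u'x)/P(u')$ both arise by conditioning on the window $u'$, with different priors on its first state. Let $b_s(i)$ be the probability of the window from position $s$ onward, given state $i$ at $s$. Given the window, the states form a Markov chain with kernels
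\[
\frac{T_{ij}b_s(i)}{\sum_kT_{kj}b_s(k)}\ge\frac\gamma\Gamma\cdot\frac{\pi_ib_s(i)}{\sum_k\pi_kb_s(k)},
\]
whatever the prior. So the two laws of the last state differ in total variation by at most $(1-\gamma/\Gamma)^{\ell-1}\le\epsilon\gamma/\Gamma$. Given that state, the probability of $x$ lies in $[\gamma P(x),\Gamma P(x)]$. The two ratios are therefore within a factor $1+\epsilon$ of each other. If $|u|\le\ell$ they are equal. Each of the two estimates adds at most $4\epsilon/3$ to the error in the logarithm.
\end{proof}

The proof of Theorem~\ref{thm:main} has a probabilistic step and a deterministic step. Put $\Delta=\widehat\Sigma-\Sigma$, and measure the error attached to a word by
\[
e(x)=\max\Big\{|\psi_x^\top(\widehat\mu-\mu)|,\ \|\Delta\psi_x\|,\ \|\Delta^\top\psi_x\|,\ \|\widehat K(\psi_x)-K(\psi_x)\|\Big\}.
\]

\begin{lemma}\label{lem:conc}
Let $\eta=3\sqrt{\log(6/\delta)/N}$. With probability at least $1-\delta$,
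\[
\|\widehat\mu-\mu\|\le\eta,\qquad\|\Delta\|\le\eta,\qquad e(x)\le\eta P(x)/\theta\ \text{ for all }x,\qquad\sum_xe(x)\le2\sqrt d\,\eta .
\]
\end{lemma}

This is proved in the appendix. For the deterministic step, say that a sequence \emph{passes at level $\gamma$} if $\widehat P$ is positive on all its substrings and $\widehat P(uw)\ge4\gamma\widehat P(u)\widehat P(w)$ for all its substrings $uw$.

\begin{lemma}\label{lem:main}
Suppose $\|\Delta\|\le\tau$, and put $\kappa=\exp\big(8t\tau/(\gamma\beta^2)\big)-1$. In (a) and (b), let $u$ be a sequence of length at most $t$ whose words all satisfy $e(x)\le\gamma\tau P(x)/2$.
\begin{enumerate}
\item[(a)] If $u$ is $\gamma$-regular, then $|\widehat P(u)-P(u)|\le\kappa P(u)$.
\item[(b)] If $u$ passes at level $\gamma$ and $\kappa\le1$, then $|\widehat P(u)-P(u)|\le\kappa\widehat P(u)$.
\item[(c)] If $\gamma=1$ and $\sum_xe(x)\le\tau/2$, then $\sum_{x_{1:t}}|\widehat P(x_{1:t})-P(x_{1:t})|\le\kappa$.
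\end{enumerate}
\end{lemma}

\begin{proof}
For a single word the error is at most $e(x)$, and all three claims follow from $\gamma\tau\le\kappa$. (In (b) this first gives $P(x)\le2\widehat P(x)$.) Now let $u=x_{1:n}$ with $2\le n\le t$. We will expand $\widehat P(u)$ so that each error cuts the sequence, and bound each uncut piece by its own probability.

\emph{Step 1: the threshold.} The matrices $\widehat\Sigma W$ and $W\widehat\Sigma$ are orthogonal projections, $\|W\|\le1/\tau$, and $\|\widehat\Sigma W\widehat\Sigma-\widehat\Sigma\|\le\tau$. Substituting $\Sigma=\widehat\Sigma-\Delta$ gives
\[
Z:=\Sigma W\Sigma-\Sigma=(\widehat\Sigma W\widehat\Sigma-\widehat\Sigma)+\Delta(I-W\widehat\Sigma)-\widehat\Sigma W\Delta+\Delta W\Delta .
\]
Therefore
\begin{equation}\label{eq:W}
\|Z\|\le4\tau,\qquad\|\Sigma W\|\le2,\qquad\|W\Sigma\|\le2,\qquad\|W\|\le1/\tau .
\end{equation}

\emph{Step 2: uncut pieces.} Let $M_1=GD_{x_1}\Pi\one$ and $M_n=\one^\top D_{x_n}\Pi G^\top$, and let $M_s=GD_{x_s}\Pi G^\top$ for $1<s<n$. By Lemma~\ref{lem:rep}, for $i\le j$,
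\[
M_j\Sigma M_{j-1}\cdots\Sigma M_i=G\,(D_{x_j}T\cdots TD_{x_i}\Pi)\,G^\top ,
\]
where the left $G$ is replaced by $\one^\top$ if $j=n$, and the right $G^\top$ by $\one$ if $i=1$. The matrix in parentheses is nonnegative, and its entries sum to $P(x_{i:j})$. The columns of $G$ have norm at most $1/\beta$. Hence
\begin{equation}\label{eq:block}
\|M_j\Sigma\cdots\Sigma M_i\|\le P(x_{i:j})\,\beta^{-1\{i>1\}-1\{j<n\}} .
\end{equation}
For $i=1$ and $j=n$ the product equals $P(u)$.

\emph{Step 3: the expansion.} By Lemma~\ref{lem:rep}, the factor at position $s$ of (\ref{eq:est}) is a true part ($\Sigma M_1$, $\Sigma M_s\Sigma$ or $M_n\Sigma$) plus an error of norm at most $e(x_s)$. Multiply out. In each term, call a position \emph{bad} if its error is chosen and \emph{good} otherwise. The gap between two adjacent good positions holds $\Sigma W\Sigma=\Sigma+Z$. Multiply these out as well. Call a gap a \emph{cut} if it receives $Z$ or touches a bad position. The one term without cuts is $P(u)$.

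In any other term, the cuts divide $u$ into good pieces and single bad positions. Bound each good piece by (\ref{eq:block}), and charge each factor $1/\beta$ to the adjacent cut. By (\ref{eq:W}), a cut then costs at most
\[
4\tau/\beta^2\ \ \text{(good--good)},\qquad 2/\beta\ \ \text{(good--bad)},\qquad 1/\tau\ \ \text{(bad--bad)}.
\]
Put $\xi=4\tau/(\gamma\beta^2)$ and $\bar e(x)=2e(x)/(\gamma\tau)$. A good--good cut costs $\gamma\xi$. A maximal run of $k$ bad positions with $r\in\{0,1,2\}$ good neighbors accounts for $k-1+r$ cuts. Apart from the factors $\bar e(x_s)$, the run and its cuts cost at most
\[
\Big(\frac{\gamma\tau}2\Big)^k\tau^{-(k-1)}\Big(\frac2\beta\Big)^r
=\gamma^{k-1+r}\,2^{-k}\,\gamma\tau\Big(\frac2{\gamma\beta}\Big)^r
\le\gamma^{k-1+r}\,2^{-k}\xi .
\]
Define the \emph{weight} of a term as the product of $\xi$ for each good--good cut and $2^{-k}\xi$ for each maximal bad run of length $k$. We have shown that
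\begin{equation}\label{eq:master}
|\widehat P(u)-P(u)|\le\sum_{\text{terms with a cut}}\text{weight}\times\Big[\gamma^{\#\text{cuts}}\prod_{\text{good pieces }w}P(w)\prod_{\text{bad }s}\bar e(x_s)\Big].
\end{equation}
A term is determined by its good--good cuts together with the starting points and lengths of its bad runs. So the weights, which do not depend on the words, sum to at most
\[
(1+\xi)^{n-1}\Big(1+\xi\sum_{k\ge1}2^{-k}\Big)^n-1\le \exp(2t\xi)-1=\kappa .
\]

\emph{Step 4: the three claims.} In (a) and (b) we have $\bar e(x_s)\le P(x_s)$. For a term with $k\ge1$ cuts and pieces $w_0,\ldots,w_k$, good or bad, the bracket in (\ref{eq:master}) is thus at most $\gamma^k\prod_iP(w_i)$. Applying regularity $k$ times bounds this by $P(u)$, which proves (a).

For (b), use induction on the length. Each $w_i$ is shorter than $u$ and passes at level $\gamma$, so $P(w_i)\le2\widehat P(w_i)$. The bracket is then at most $\gamma^k2^{k+1}(4\gamma)^{-k}\widehat P(u)\le\widehat P(u)$.

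For (c), sum (\ref{eq:master}) over all sequences of length $t$. Each bracket sums to at most one, since $\sum_x\bar e(x)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:l1}]
Work on the event of Lemma~\ref{lem:conc}. Condition (\ref{eq:N}) gives $\eta\le\epsilon\gamma^2\theta\beta^2/(32t)=\gamma\tau\theta/2$. So $\|\Delta\|\le\tau$, and $e(x)\le\gamma\tau P(x)/2$ for all $x$. Lemma~\ref{lem:main}(a) applies with $\kappa=\exp(\epsilon/2)-1\le\epsilon$. The case $d=m$ follows from $\theta\ge\beta$. In the corollary, the sample size gives $2\sqrt d\,\eta\le\tau/2$, and Lemma~\ref{lem:main}(c) applies with the same $\kappa$.
\end{proof}

One aim of \cite{fru} was a guarantee whose conditions can be verified from the sample. Lemma~\ref{lem:main}(b) provides one, and also chooses the threshold for us. Let
\[
\widehat\theta=\min_x\phi_x^\top\widehat\mu-\eta,\qquad\widehat\beta=\max\{0,\sigma_{\min}(\widehat\Sigma)-\eta\}.
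\]
When $\widehat\theta>0$, the \emph{level $g$ estimate}, for $g\in(0,1]$, is (\ref{eq:est}) with $\tau=2\eta/(g\widehat\theta)$. Passing at level $g$ now refers to this estimate.

\begin{corollary}\label{cor:check}
Let $d=m$. There is a universal constant $C$ such that, with probability at least $1-\delta$, the following hold for all $t,\epsilon,g,\gamma$ and all sequences $u$ of length $t$.
\begin{enumerate}
\item[(a)] If $64t\eta\le\epsilon g^2\widehat\theta\widehat\beta^2$ and $u$ passes at level $g$, then the level $g$ estimate of $P(u)$ has relative error at most $\epsilon$.
\item[(b)] If $u$ is $\gamma$-regular and $N\ge Ct^2\log(6/\delta)/(\epsilon^2\gamma^4\beta^6)$, then $u$ passes at some level in $\{1,\frac12,\frac14,\ldots\}$. The estimate at the largest such level has relative error at most $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
On the event of Lemma~\ref{lem:conc} we have $\theta-2\eta\le\widehat\theta\le\theta$, and $\widehat\beta\le\beta$ by Lemma~\ref{lem:par}. So at every level $g$, $\|\Delta\|\le\tau$ and $e(x)\le g\tau P(x)/2$. Suppose that
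\begin{equation}\label{eq:level}
64t\eta\le\epsilon g^2\widehat\theta\beta^2 .
\end{equation}
Then Lemma~\ref{lem:main}, with $g$ in place of $\gamma$, has $\kappa\le\exp(\epsilon/4)-1\le\epsilon/2$. If $u$ also passes at level $g$, we get $|\widehat P(u)-P(u)|\le\frac\epsilon2\widehat P(u)\le\epsilon P(u)$. This proves (a).

For (b), let $g_0$ be the power of two in $(\gamma/40,\gamma/20]$. For large enough $C$ we have $\widehat\theta\ge\beta/2$, and (\ref{eq:level}) holds for all $g\ge g_0$. By Lemma~\ref{lem:main}(a), the level $g_0$ estimate has $\widehat P/P\in[\frac12,\frac32]$ on all substrings of $u$. So for each substring $ww'$,
\[
\widehat P(ww')\ge\tfrac29\gamma\,\widehat P(w)\widehat P(w')\ge4g_0\widehat P(w)\widehat P(w').
\]
Thus $u$ passes at level $g_0$, and its largest passing level satisfies (\ref{eq:level}).
\end{proof}

Every quantity in (a) is observable. The procedure in (b) uses only $U$, $\delta$ and the data, and it works for singular $T$.

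Finally we drop the knowledge of $U$. Take $\Phi=\Psi=I$, so that $\widehat\Sigma$ and $\widehat K$ are the bigram and trigram frequency tables. Define $\beta$ for this choice; it is still at least $\sigma_m$. Put $q(x)=\max\{P(x),\Pr(X_2=x)\}$, and call $x$ \emph{$p_0$-frequent} if $P(x)^2\ge p_0\,q(x)$. For a stationary HMM this just says $P(x)\ge p_0$.

\begin{theorem}\label{thm:noU}
Let $U=I$, $0<p_0\le1$ and $\tau=\epsilon\gamma\beta^2/(16t)$. If
\[
N\ge\frac{10^4\,t^2}{\epsilon^2\gamma^4\beta^4p_0}\log\frac{10}{p_0\delta},
\]
then with probability at least $1-\delta$ the relative error is at most $\epsilon$ for all $\gamma$-regular sequences of at most $t$ words, each of which is $p_0$-frequent.
\end{theorem}

Only the concentration step changes. The proof is in the appendix.

\section{Discussion: effect of $\gamma$ and $\beta$ on accuracy}

\subsection{The exponents cannot be improved}

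The powers $\gamma^{-4}$ and $\beta^{-6}$ may look like artifacts of Lemma~\ref{lem:main}. In fact they are needed by every estimator, efficient or not, even for one sequence fixed in advance.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ for which the following holds. Let $m\ge3$, $t\ge3$, $\gamma\le1/2$, $0<\sigma\le1/(3000m)$, $\epsilon\le1/100$ and $\delta\le1/8$. Let $\mathcal H$ be the class of stationary HMMs with $m$ states and $m+3$ words that satisfy $\sigma_m\ge\sigma$ and $T_{ij}\ge\gamma\pi_i$ for all $i,j$. There is a sequence $u$ of length $t$ such that estimating $P(u)$ to relative error $\epsilon$, with probability $1-\delta$, requires:
\begin{enumerate}
\item[(a)] over $\mathcal H$, even given an orthonormal basis $U$ of $\range(O)$,
\[
N\ge\frac{c\,t^2\log(1/\delta)}{\epsilon^2\gamma^4\sigma^6};
\]
\item[(b)] without $U$, over the members of $\mathcal H$ with $\min_xP(x)\ge p_0$, for any $0<p_0\le\gamma\sigma^2$,
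\[
N\ge\frac{c\,t^2\log(1/\delta)}{\epsilon^2\gamma^4\sigma^4p_0}.
\]
\end{enumerate}
\end{theorem}

In $\mathcal H$ all sequences are $\gamma$-regular and $\beta\ge\sigma_m\ge\sigma$. So in this range of parameters Theorem~\ref{thm:main} is minimax optimal up to a universal constant, whether the class is defined by a lower bound on $\beta$ or on $\sigma_m$.

The proof, given in the appendix, uses two states whose total probability is of order $\sigma$. We perturb their emissions by $\zeta$ in a way that preserves $\range(O)$ and all bigram probabilities. The law of a triple moves by only about $\sigma\zeta$. A certain rare triple, however, changes in probability by a fraction of order $\zeta/(\gamma\sigma)^2$, and $u$ repeats that triple about $t/4$ times.

\subsection{The vocabulary and the value of knowing $U$}

A bound in terms of $\sigma_m$ can hide a dependence on the vocabulary. Splitting every word into $k$ equally likely copies divides $\sigma_m$ by $k$. In the basis (\ref{eq:lewis}) the same operation replaces $\psi_x$ by $k$ copies of $\psi_x/k$, which leaves $\beta$, $\theta$ and $\gamma$ unchanged. More generally, for $d=m$, Lemma~\ref{lem:par} gives $\beta^{-6}\le m^3/(\alpha\pi_{\min})^6$ whatever the word frequencies are.

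Theorems~\ref{thm:noU} and~\ref{thm:lower}(b) agree up to the factor $\log(1/p_0)$. Comparing them with Theorem~\ref{thm:main} shows what the projection is worth: it replaces the frequency $p_0$ of the rarest word of interest by $\beta^2$.

\section{Prior work and conclusion}

Our estimator modifies that of \cite{fru}, which builds on \cite{hsu} and on observable operator models \cite{jaeger}. The relative error criterion, the aim of checkable conditions, and the idea of rescaling the rows of $U$ all come from \cite{fru}. The Lewis basis is a particular way to do that rescaling.

Hsu et al.\ \cite{hsu} are not given $U$. Their L1 bound has a term of order $mt^2/(\epsilon^2\sigma_m(O)^2\sigma_m^4)$ and a second term that grows with the effective vocabulary. Their KL bound is uniform in time, but averages over histories. Cohen et al.\ \cite{cohen} give a sample complexity analysis for latent variable grammars. Ma and Rodu \cite{mr} prove a central limit theorem for the reduced dimension estimate of a fixed sequence, by a first order expansion that needs $\Sigma$ to be invertible. Inequality (\ref{eq:master}) controls all orders, for all sequences at once.

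Siddiqi et al.\ \cite{sbg} allow $T$ to have low rank, with bounds that depend on the smallest nonzero singular value of $P_{21}$. Kulesza et al.\ \cite{krs} study the effect of discarding small singular values. They show that it can cause large errors, and bound the error under further assumptions. Lemma~\ref{lem:main} shows that, for the estimate (\ref{eq:est}), the \emph{relative} error due to a small threshold is of order $t\tau/(\gamma\beta^2)$ at most.

Regularity is a single sequence form of the lower $\psi$-mixing condition \cite{bradley}. Our lower bound uses the two point method, with the familiar device of two mixtures that share their first two moments. The closest minimax results we know are those of Abraham et al.\ \cite{agn}, on the parameters of two state HMMs. Pham et al.\ \cite{pham} obtain sharp separation exponents for latent recovery in Gaussian HMMs. Neither concerns the relative error of sequence probabilities.

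We have shown that a reduced dimension spectral method achieves relative accuracy at the best possible worst case rate, with no rank condition on the transitions. Our lower bounds are for independent triples, and longer training sequences may allow better rates. We do not claim that Corollaries~\ref{cor:l1} and~\ref{cor:pred} are optimal.

\section*{Appendix: supplemental material}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
Column $h$ of $G$ lies in $\range(R)$, and its inner product with $Rz$ is $z_h$. Its norm is therefore $\max_{z\ne0}|z_h|/\|Rz\|$. Maximizing over $h$ gives $1/\beta$.

Equation (\ref{eq:lewis}) implies $\|\psi_x\|\le1$ and, on taking traces, $\sum_x\|\psi_x\|=d$. For $f\in\range(U)$ we have $f=\Psi\Phi^\top f$. By (\ref{eq:lewis}) and Cauchy--Schwarz,
\[
\|\Phi^\top f\|^2=\sum_x\frac{f_x^2}{\|\psi_x\|}\ge\max\big\{\|f\|^2,\ \|f\|_1^2/d\big\}.
\]
Taking $f=O\Pi z$ gives $\beta\ge\alpha\pi_{\min}/\sqrt d$, and also $\|Rz\|\ge\|O\Pi z\|$.

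Suppose $\sigma_m>0$, so that the row space of $P_{21}$ is $\range(O)$. Choose $f\in\range(O)$ such that $(O\Pi)^\top f$ is the $h$th unit vector. Then $P_{21}f$ is column $h$ of $OT$, a probability vector, so $\|f\|\le1/\sigma_m$. Hence $|z_h|=|f^\top O\Pi z|\le\|Rz\|/\sigma_m$, and $\beta\ge\sigma_m$.

Now let $d=m$, so that $G=(R^\top)^{-1}$. Since $R^\top\psi_x=D_x\pi$, we have $\psi_x=GD_x\pi$ and $\|\psi_x\|\le P(x)/\beta$. Thus $\theta\ge\beta$. The columns of $\Sigma G=QT$ are averages of unit vectors, so $\sigma_{\min}(\Sigma)/\beta\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use Bernstein's inequality in Hilbert space, which follows from Theorem 3.4 of \cite{pinelis}. If independent centered vectors have norms at most $A$, and their expected squared norms sum to at most $V$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2V+2Ar/3))$.

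Let $\bar Y$ be the mean of $N$ independent copies of a vector $Y$ with $\|Y\|\le1$ and $E\|Y\|^2\le q$. Taking $A=2$, $V=Nq$ and $r=3\sqrt{NqL}$ gives
\begin{equation}\label{eq:bern}
\Pr\big(\|\bar Y-EY\|>3\sqrt{qL/N}\big)\le2\exp(-L)\qquad\text{whenever }0<L\le Nq .
\end{equation}
For $q=1$ this is also true when $L>N$, since the deviation is at most 2.

Apply (\ref{eq:bern}) to $y_1$, $y_2\otimes y_1$ and $y_3\otimes y_2\otimes y_1$, with $L=\log(6/\delta)$. With probability at least $1-\delta$, all three moment errors have Frobenius norm at most $\eta$. Then $e(x)\le\eta\|\psi_x\|\le\eta P(x)/\theta$.

For any linear map $F$ from $\mathbb R^d$ to a Euclidean space, (\ref{eq:lewis}) gives $\sum_x\|F\psi_x\|^2/\|\psi_x\|=\|F\|_F^2$. Apply this to the four maps in the definition of $e$, bounding operator norms by Frobenius norms. This yields $\sum_xe(x)^2/\|\psi_x\|\le4\eta^2$. Cauchy--Schwarz and $\sum_x\|\psi_x\|=d$ finish the proof.
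\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noU}]
Let $L=\log(10/(p_0\delta))$. A $p_0$-frequent word has $q(x)\ge P(x)\ge p_0$. So there are at most $1/p_0$ such words, and $L\le Nq(x)$ for each. The four errors defining $e(x)$ are those of the sample means of
\[
1\{X_1=x\},\qquad y_2\,1\{X_1=x\},\qquad y_1\,1\{X_2=x\},\qquad y_3y_1^\top1\{X_2=x\}.
\]
Each has expected squared norm at most $q(x)$. Apply (\ref{eq:bern}) to all of these and to $y_2y_1^\top$, which makes at most $5/p_0$ applications. With probability at least $1-\delta$, we get $\|\Delta\|\le3\sqrt{L/N}\le\tau$ and, for each $p_0$-frequent word,
\[
e(x)\le3\sqrt{q(x)L/N}\le3P(x)\sqrt{L/(Np_0)}\le\gamma\tau P(x)/2 .
\]
Lemma~\ref{lem:main}(a) now applies with $\kappa\le\epsilon$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Three models.} Put
\[
b=150\sigma\le\frac1{20m},\qquad\lambda=\frac{234\epsilon}t\le1,\qquad\zeta=\lambda(\gamma b)^2\le\frac\lambda{14400}.
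\]
All three models use the stationary chain $T=(1-\gamma)I+\gamma\pi\one^\top$, where
\[
\pi_2=\frac b{2(1-\zeta)},\qquad\pi_1=b-\pi_2\in\Big[\frac b3,\frac b2\Big],\qquad\pi_3=1-(m-2)b\ge0.95,\qquad\pi_i=b\ \ (i\ge4).
\]
Each state $i\ge4$ always emits a private word. The other six words are the \emph{common} words $a_1,a_2,a_3$ and the \emph{rare} words $z_1,z_2,z_3$. Fix $\rho\in(0,1/20]$, to be chosen later. For $i\le3$, let $\nu_i$ be the distribution with mass $\rho$ on $z_i$, mass $(1-\rho)/2$ on $a_i$, and mass $(1-\rho)/4$ on each other common word. State 3 emits $\nu_3$. States 1 and 2 emit as follows.
\begin{center}
\begin{tabular}{c|l|l}
Model&State 1&State 2\\\hline
I&$\nu_1$&$\zeta\nu_1+(1-\zeta)\nu_2$\\
II&$\nu_2$&$(1-\zeta)\nu_1+\zeta\nu_2$\\
III&$\nu_1$, with mass $\rho\zeta$ moved from $z_1$ to $z_2$&$\zeta\nu_1+(1-\zeta)\nu_2$
\end{tabular}
\end{center}
Models I and II have the same $\range(O)$, so one $U$ serves for both.

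In each model, the submatrix of $O$ for the common words and the first three states is $\frac{1-\rho}4(I+\one\one^\top)$ times a matrix within distance $\sqrt2\zeta$ of a permutation matrix. Together with the rows of the private words, this gives $\sigma_m(O)\ge1/5$. Since $P_{21}\succeq(1-\gamma)O\Pi O^\top$, we get $\sigma_m\ge\frac12\cdot\frac b3\cdot\frac1{25}=\sigma$. So all three models belong to $\mathcal H$.

\paragraph{The triple laws of I and II.} Let $S_k(x_1,\ldots,x_k)=\sum_h\pi_h\prod_iO_{x_ih}$. The form of $T$ gives
\begin{align*}
P(x_1x_2x_3)={}&(1-\gamma)^2S_3(x_1,x_2,x_3)+\gamma^2S_1(x_1)S_1(x_2)S_1(x_3)\\
&+\gamma(1-\gamma)\big[S_2(x_1,x_2)S_1(x_3)+S_1(x_1)S_2(x_2,x_3)\big].
\end{align*}
Put $f=\nu_1-\nu_2$, $\omega_1=\frac12$ and $\omega_2=\zeta-\frac12$. State $h\le2$ emits $\frac12(\nu_1+\nu_2)+\omega_hf$ in model I, and $\frac12(\nu_1+\nu_2)-\omega_hf$ in model II. Direct calculation gives
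\[
\sum_{h\le2}\pi_h\omega_h=0,\qquad\sum_{h\le2}\pi_h\omega_h^3=\frac{b\zeta(1-2\zeta)}4 .
\]
So $S_1$ and $S_2$ agree in the two models, and
\begin{equation}\label{eq:diff}
P_{\rm II}(x_1x_2x_3)-P_{\rm I}(x_1x_2x_3)=-\tfrac12(1-\gamma)^2\,b\zeta(1-2\zeta)\,f(x_1)f(x_2)f(x_3).
\end{equation}

\paragraph{The test sequence.} Let $w=z_1z_2z_1$. In model I only state 2 emits $z_2$, so
\[
0<P_{\rm I}(w)=\pi_2(1-\zeta)\rho^3(\gamma\pi_1+\zeta T_{22})^2\le b\rho^3(\gamma b)^2 .
\]
Since $f(z_1)=\rho=-f(z_2)$, equation (\ref{eq:diff}) gives $P_{\rm II}(w)-P_{\rm I}(w)\ge b\rho^3\zeta/9$. In model III, each hidden path for $w$ keeps at least a fraction $(1-\zeta)^2$ of its weight under I. The new path $(1,1,1)$ adds at least $(1-\zeta)^2b\rho^3\zeta/12$. Hence
\[
\frac{P_{\rm II}(w)}{P_{\rm I}(w)}\ge1+\frac\lambda9,\qquad
\frac{P_{\rm III}(w)}{P_{\rm I}(w)}\ge(1-\zeta)^2\Big(1+\frac\lambda{12}\Big)\ge1+\frac\lambda{13}.
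\]

Let $u$ consist of $k=\lfloor(t+1)/4\rfloor\ge t/6$ copies of $w$, separated by single copies of $z_3$ and padded at the end with $z_3$ to length $t$. Only state 3 emits $z_3$, and only states 1 and 2 emit $z_1$ or $z_2$. A move to a different state $i$ has probability $\gamma\pi_i$ regardless of its origin. So $P(u)$ equals $P(w)^k$ times a positive factor common to the three models. For $J\in\{{\rm II},{\rm III}\}$ it follows that
\[
\frac{P_J(u)}{P_{\rm I}(u)}\ge1+\frac{t\lambda}{78}=1+3\epsilon>\frac{1+\epsilon}{1-\epsilon}.
\]

An accurate estimator therefore tests I against $J$ with both error probabilities at most $\delta$. Let $\mathrm{KL}_J$ be the relative entropy of one triple under $J$ with respect to I. By the Bretagnolle--Huber inequality (see Chapter 2 of \cite{tsy}), the two error probabilities of any test sum to at least $\frac12\exp(-N\,\mathrm{KL}_J)$. As $\delta\le1/8$,
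\begin{equation}\label{eq:lecam}
N\ge\frac{\log(1/(4\delta))}{\mathrm{KL}_J}\ge\frac{\log(1/\delta)}{3\,\mathrm{KL}_J}.
\end{equation}

\paragraph{Part (a).} Bound relative entropy by the $\chi^2$ divergence and use (\ref{eq:diff}):
\[
\mathrm{KL}_{\rm II}\le\frac{b^2\zeta^2}4\sum_{x_1,x_2,x_3\in\{a_1,a_2,z_1,z_2\}}\frac{f(x_1)^2f(x_2)^2f(x_3)^2}{P_{\rm I}(x_1x_2x_3)} .
\]
The hidden path $(3,3,3)$ gives each triple of common words probability at least $5^{-3}$, and $|f(a_i)|\le1/4$. These eight triples contribute at most $8\cdot5^3/4^6<1$ to the sum. For the others, use $P_{\rm I}(x_1x_2x_3)\ge\gamma^2P_{\rm I}(x_1)P_{\rm I}(x_2)P_{\rm I}(x_3)$. For $i=1,2$ we have $f(a_i)^2/P_{\rm I}(a_i)\le1$ and $f(z_i)^2/P_{\rm I}(z_i)=2\rho/b$. So their contribution tends to zero with $\rho$. Choose $\rho$ to make it at most 1. Then $\mathrm{KL}_{\rm II}\le b^2\zeta^2=\lambda^2\gamma^4b^6$, and (\ref{eq:lecam}) proves (a).

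\paragraph{Part (b).} Choose $\rho=3p_0/b$, which is at most $\gamma b$. In models I and III every word then has probability at least $b\rho/3=p_0$.

Revealing more information can only increase relative entropy. Call a position of the triple \emph{inner} if its hidden state is 1 or 2. Reveal the variable $Y$ that records which positions are inner, the states and words at the other positions, and which inner positions carry rare words. States 1 and 2 each emit a rare word with probability $\rho$ in both models. So the joint law of $Y$ and the hidden path is the same under I and III.

Let $j$ be the number of inner positions with rare words. If $j=0$, the two conditional laws of the triple given $Y$ agree. Each value $j\in\{1,2,3\}$ has probability at most $3b\rho^j$. In these cases the conditional laws have at most 27 outcomes. Coupling the emissions shows that the probability of each outcome differs between the models by at most $3\zeta$.

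It remains to bound the conditional probabilities under I from below. Given $Y$, the maximal runs of inner positions are independent stationary two state chains. Their marginals are $\pi_i/b\ge1/3$, and their transition probabilities are $T_{ih}/(1-\gamma+\gamma b)\ge\gamma b/3$. Fix an outcome, and require state $i$ at each inner position where it has $z_i$. This event has conditional probability at least $3^{-3}(\gamma b)^{j-1}$. On it, each inner word takes its required value with conditional probability at least $1/4$. So each outcome has conditional probability at least $12^{-3}(\gamma b)^{j-1}$.

The conditional $\chi^2$ divergence is therefore at most $C_0\zeta^2(\gamma b)^{1-j}$, with $C_0=27\cdot9\cdot12^3$. Averaging over $Y$ and using $\rho\le\gamma b$,
\[
\mathrm{KL}_{\rm III}\le3C_0\zeta^2b\rho\sum_{j=1}^3\Big(\frac\rho{\gamma b}\Big)^{j-1}\le27C_0\,\lambda^2\gamma^4b^4p_0 .
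\]
Now (\ref{eq:lecam}) proves (b). \hfill$\Box$

\end{document}
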